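# Sample Amplification with a Partially Revealed Training Set: A Tight Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample amplification enlarges a dataset of $n$ examples so that a verifier who knows the true distribution cannot tell the result from genuine data. It can succeed with far fewer examples than learning requires, but existing guarantees assume that the verifier has seen none of the training set. Axelrod, Garg, Sharan and Valiant asked what remains when the verifier is shown $s$ random training examples. We answer this for every $s$, for both classes they studied, and for both natural uses of the output: replacing the training set and augmenting it. (1) For replacement with $D$ symbols or Gaussian dimensions, order $n/\sqrt D$ points can be added while $s\ll n/D$, and none once $s\gg n/D$. Moreover, for every convex class with bounded likelihood ratios, one revealed example makes accurate amplification at least as hard as learning. (2) For augmentation on $k$ symbols, the optimal gain has order $\sqrt{n(n-s)/k}+n/k$. (3) For augmentation of Gaussians well below the learning threshold, the gain is unaffected up to $s\approx\sqrt n$ and then decays at a rate that we determine.

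## 1 Introduction

Generative models are often used to produce more data than they were trained on. Axelrod et al. (2020) formalized this task as *sample amplification*: given $n$ independent examples, output $n+m$ points that are close in total variation to $n+m$ genuine examples. For distributions on $k$ symbols and for $d$-dimensional Gaussians with known covariance, the optimal $m$ has order $n/\sqrt k$ and $n/\sqrt d$, respectively. Amplification therefore begins at the square root of the sample size needed for learning.

This separation relies on a verifier who knows nothing about the training set. If the whole training set is revealed, amplification becomes equivalent to learning. Actual audits often lie in between, since they compare generated data with whatever training examples are available. Axelrod et al. (2020, Sec. 1.3) posed this case as an open problem: how does the possible amplification depend on the size of a random training subsample given to the verifier?

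The question has two readings. In *replacement*, the output should look independent of the revealed examples. In *augmentation*, it should look like a genuine larger dataset that contains them. We settle both, with the following contributions.

**1. General bounds.** For every class, replacement is all-or-nothing up to a factor of two in the error. For convex classes with bounded likelihood ratios, passing a verifier who holds one training example implies learnability. For sparse Gaussian means, it takes exponentially more examples than learning (Sec. 4).

**2. Tight thresholds for discrete distributions.** We give matching bounds for all $n,m,s,k$. Revealing half the training set costs only a constant factor in augmentation, whereas revealing much more than $n/k$ examples rules out replacement (Sec. 5).

**3. Tight thresholds for Gaussians.** We give matching bounds for all $n,m,s,d$ (Sec. 6). They show that:

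**(a)** Replacement follows the same law as in the discrete case.

**(b)** Augmentation has an additional transition at $s\approx\sqrt n$. An optimal amplifier rewrites about $n/s$ examples and hides them among the others.

## 2 Related Work

**Sample amplification.** Besides the rates above, Axelrod et al. (2020) show that a Gaussian amplifier that keeps all its inputs needs $n$ of order $d/\log d$. Axelrod et al. (2024) develop general amplifiers based on sufficient statistics and on shuffling. Our upper bounds build on both, and the $\chi^2$ calculation in Lemma A.2 is theirs. Bansal et al. (2026) give lower bounds for structured classes such as parities. These results concern $s=0$, and we know of no earlier characterization for $0<s<n$.

**Private sampling and tracing.** Private samplers also limit the dependence of the output on training examples (Raskhodnikova et al., 2021; Ghazi et al., 2023; Zare Moayedi et al., 2026). Their lower bounds do not apply here, because an amplifier may copy examples. Our replacement verifiers use correlation statistics of the kind introduced for tracing attacks (Dwork et al., 2015).

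**Information bounds and sparse detection.** Dividing a mutual information among independent training examples is standard in generalization theory (Bu et al., 2020). Chen et al. (2025) apply this step to the output of a generator. We apply it on both the training side and the output side. Our Gaussian augmentation verifier reduces to detecting a sparse mean vector, whose rate and thresholding tests are due to Baraud (2002) and Collier et al. (2017).

## 3 Problem Setup

**Notations.** Let $\mathcal P$ be a class of distributions on a standard Borel space. We write $\mathbb D_{TV}$, $\mathbb D_{KL}$ and $\chi^2$ for the usual divergences, and $\mathbb D_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Mutual information is $I(\cdot\,;\cdot)$ and entropy is $H(\cdot)$. A bar denotes a sample mean, and $[z]_\alpha$ is $z$ clipped to $[-\alpha,\alpha]$.

### 3.1 Two Formulations

The training set is $X=(X_1,\dots,X_n)\sim P^n$ for an unknown $P\in\mathcal P$. An amplifier $A$ is a randomized map from $X$ to $Y=(Y_1,\dots,Y_N)$. Let $J$ be a uniformly random tuple of $s\le n$ distinct indices, independent of $(X,Y)$. The verifier knows $P$ and sees $Y$ together with $V=X_J$.

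The **replacement error**, defined for every $N\ge1$, is
$$
\varepsilon_{\rm rep}(n,N,s)=\inf_A\sup_{P\in\mathcal P}\mathbb D_{TV}\big(\mathrm{Law}(V,Y),\,P^s\otimes P^N\big).
$$
For $N>n$, let $Y^*\sim P^N$ and let $V^*$ be a uniformly random ordered subsample of $Y^*$ of size $s$. The **augmentation error** is
$$
\varepsilon_{\rm aug}(n,N,s)=\inf_A\sup_{P\in\mathcal P}\mathbb D_{TV}\big(\mathrm{Law}(V,Y),\,\mathrm{Law}(V^*,Y^*)\big).
$$
In each formulation we call the second law the *null*. When $N\ge n$, we set
$$m=N-n,\qquad M=N-s.$$
At $s=0$, both errors equal the usual amplification error $\varepsilon_0(n,N)$. Both are nondecreasing in $s$, and $\varepsilon_{\rm rep}$ is nondecreasing in $N$.

### 3.2 Thresholds

A function $\Psi$ of the parameters is a **threshold** for an error $\varepsilon$ if, along every sequence of parameter values,
$$
\Psi\to0\ \Longrightarrow\ \varepsilon\to0,\qquad \Psi\to\infty\ \Longrightarrow\ \varepsilon\to1.
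$$
Equivalently, each error level $\delta\in(0,1)$ is achievable when $\Psi\le c_\delta$ and impossible when $\Psi\ge C_\delta$, for positive constants depending only on $\delta$.

## 4 General Theoretical Results

We first give results that are not tied to a particular class. Their proofs are in Appendix B.

**Theorem 4.1.** *For any class $\mathcal P$:*

*(a) If $N\ge n$, then*
$$
\max\{\varepsilon_0(n,N),\varepsilon_{\rm rep}(n,n,s)\}\le\varepsilon_{\rm rep}(n,N,s)\le\varepsilon_0(n,N)+\varepsilon_{\rm rep}(n,n,s).
$$

*(b) If $N\le n$ and $T(X)$ is a permutation-invariant sufficient statistic, then*
$$
\varepsilon_{\rm rep}(n,N,s)^2\le\frac{\max(s,N)}{2n}\sup_P I\big(X_{1:\min(s,N)};T\big).
$$
*For discrete $T$, the right side is at most $\frac{sN}{2n^2}\sup_P H(T)$.*

**Discussion.** By (a), the number of added points and the number of revealed points impose separate constraints. By (b), an exponential family with $D$ binary sufficient statistics tolerates $s\ll n/(D\log(n+1))$ revealed examples. The next theorem is a converse.

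**Theorem 4.2.** *For each $B\ge1$ there is $\epsilon_B>0$ with the following property. Let $P,Q_1,\dots,Q_D\in\mathcal P$ be mutually absolutely continuous. Put $\Lambda_j(X)=\sum_{i\le n}\log\frac{dQ_j}{dP}(X_i)$, and let $\ell(x)\in\mathbb R^D$ be the vector $(\log\frac{dQ_j}{dP}(x))_j$ centered under $P$. Suppose that, for $X\sim P^n$,*
$$
\max_j\mathbb E\Lambda_j^4\le B,\qquad \det\mathrm{Cov}(\Lambda)\ge B^{-D},\qquad \mathbb E\|\ell(X_1)\|^4\le BD/n .
$$
*If $N\ge n$ and $sD\ge n/B$, then $\varepsilon_{\rm rep}(n,N,s)\ge\epsilon_B$.*

**Discussion.** An accurate map from $n$ points to $n$ points loses almost no power for testing $P$ against $Q_j$. It must therefore nearly preserve the value of $\Lambda_j$. The verifier can then read $D$ statistics of the training set from the output and correlate them with $V$.

**Corollary 4.3.** *Let $\mathcal P$ be convex, with $dQ/dP\le B$ for all $P,Q\in\mathcal P$. For each $\delta\in(0,1)$ there is $\epsilon_{B,\delta}>0$, depending only on $B$ and $\delta$, such that the following holds. If $\varepsilon_{\rm rep}(n,N,s)<\epsilon_{B,\delta}$ for some $N\ge n$ and $s\ge1$, then some estimator from $n$ examples satisfies*
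$$
\sup_{P\in\mathcal P}\mathbb E\,\mathbb D_H^2(\hat P,P)\le C_B\Big(\frac\delta s+\frac1n\Big).
$$

Some assumption on the class is needed, as Appendix B.4 shows. The next corollary shows that the converse implication can fail badly.

**Corollary 4.4.** *For $\mathcal P=\{\mathcal N(\mu,\mathbf I_d):\|\mu\|_0\le1\}$, the replacement error is at least an absolute constant whenever $N\ge n$ and $n\le sd$.*

This class can be learned to constant accuracy from $O(\log d)$ examples. Augmentation is much less sensitive to revealed examples.

**Theorem 4.5.** *Let $\mathfrak r=\inf_{\hat P}\sup_P\mathbb E\chi^2(\hat P\|P)$, over estimators using $\lceil n/2\rceil$ examples. Then $\varepsilon_{\rm aug}(n,N,s)^2\le3m^2\mathfrak r/M$.*

## 5 Analysis of Discrete Distributions

**Theorem 5.1.** *Let $\mathcal P$ consist of all distributions on $k\ge2$ symbols.*

*(a) A threshold for $\varepsilon_{\rm aug}$ is $\dfrac{m^2k}{nM}$.*

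*(b) With $D=k$, a threshold for $\varepsilon_{\rm rep}$ is*
$$
\frac{m^2D}{n^2}+\frac{sD}{n}\quad\text{for }N\ge n,\qquad\qquad \frac{sN}{n+n^2/D}\quad\text{for }N\le n .
$$

The proof is in Appendix C.

**Comparison with previous bounds.** Up to constants and rounding, the optimal gain in augmentation is
$$
m\asymp\sqrt{n(n-s)/k}+n/k .
$$
This interpolates between the amplification rate $n/\sqrt k$ at $s=0$ and the learning rate $n/k$ at $s=n$. In replacement, the full gain $n/\sqrt k$ survives while $s\ll n/k$. Once $s\gg n/k$, even $n$ outputs are impossible, and the largest output size has order $(n+n^2/k)/s$.

## 6 Analysis of Gaussian Distributions

With continuous data, the augmentation verifier notices whenever a revealed example has been altered. The amplifier can therefore rewrite only about $n/(s+1)$ examples, and its budget of new points is
$$
\tau=m+\frac{n}{s+1}.
$$

**Theorem 6.1.** *Let $\mathcal P=\{\mathcal N(\mu,\mathbf I_d):\mu\in\mathbb R^d\}$.*

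*(a) A threshold for $\varepsilon_{\rm aug}$ is*
$$
\Psi=\frac{m^2d}{n\,\tau^2\log(1+M/\tau^2)} .
$$

*(b) The replacement thresholds of Theorem 5.1(b) hold with $D=d$.*

The proof is in Appendix D. Any known nonsingular covariance reduces to this case by a linear map.

**Explicit trade-off in $s$.** When $n\gg d$, augmentation behaves as in the discrete case. When $n\ll d/\log d$ and $1\le s\le n/2$, the optimal gain, up to constants and rounding, is
$$
m\asymp\frac n{\sqrt d}\sqrt{\frac{\log(1+s^2/n)}{s^2/n}} .
$$
The first $\sqrt n$ revealed examples thus cost only a constant factor, and the gain then falls almost like $1/s$. At $s=n/2$, adding one point takes $n\asymp d/\log d$. The two Gaussian thresholds of Axelrod et al. (2020), $\sqrt d$ and $d/\log d$, are the ends of this trade-off.

## 7 Conclusion

We determined how a random training subsample limits amplification for discrete and Gaussian distributions. Amplification without learning can survive substantial disclosure when the output augments the training set. When the output replaces it, one revealed example removes that possibility for both classes. Appendix E discusses limitations.

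## Appendix A. Preliminaries

### A.1 Standard Facts

We use the Pinsker, Efron–Stein, Gaussian Poincaré, symmetrization and contraction inequalities (Boucheron et al., 2013), together with the following facts.

**(F1)** The sum of a uniformly random $s$-subset of $a_1,\dots,a_n$ has mean $\frac sn\sum a_i$ and variance at most $\frac sn\sum a_i^2$. Its exponential moments are at most those for sampling with replacement (Hoeffding, 1963).

**(F2)** With probability at least $1-2e^{-w^2/2}$, all singular values of a $j\times d$ standard Gaussian matrix lie in $[\sqrt d-\sqrt j-w,\ \sqrt d+\sqrt j+w]$ (Davidson and Szarek, 2001).

**(F3)** For $\xi\sim\mathcal N(0,1)$ and real $c$, $\Pr(\xi>c)\le(c_++2)\,\mathbb E(\xi-c)_+$. This follows from the Mills-ratio bound of Sampford (1953).

**(F4)** Let $D'\ge1$. Suppose that for all $P\in\mathcal P$ and $r\ge\sqrt{D'/n}$, the set $\{Q\in\mathcal P:\mathbb D_H(P,Q)\le r\}$ is a union of at most $e^{D'}$ sets of Hellinger diameter at most $r/2$. Then some estimator from $n$ examples has $\sup_P\mathbb E\,\mathbb D_H^2\le CD'/n$, with $C$ absolute (Le Cam, 1973; Birgé, 1983).

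In threshold proofs we pass to subsequences freely, and "with high probability" means with probability tending to one.

### A.2 Useful Lemmas

**Lemma A.1.** *Let $W_1,\dots,W_n$ be i.i.d., and suppose that permuting them preserves the law of $(U,W)$. Then $I(U;W_{1:j})\le\frac jnI(U;W)$.*

*Proof.* By independence, the $i$-th term of the chain rule equals $I(U,W_{1:i-1};W_i)$. By exchangeability, these terms are nondecreasing in $i$. ∎

**Lemma A.2.** *Let $0\le r\le n/4$ be an integer and $t=m+r$. Split the training indices into $S_1,S_2,S_3$, with $|S_1|=\lceil n/2\rceil$ and $|S_3|=r$. Suppose the amplifier outputs, in uniformly random order, $X_{S_1\cup S_2}$ and $t$ new points. Suppose that, given $X_{S_1\cup S_2}$, the new points are i.i.d. from a law $Q$ determined by $P$ and $X_{S_1}$. Then its augmentation error at $P$ is at most*
$$
\frac{sr}n+\mathbb E\min\Big\{1,\sqrt{3t^2\chi^2(Q\|P)/M}\Big\}.
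$$

*Proof.* The tuple $J$ meets $S_3$ with probability at most $sr/n$. Fix a $J$ that does not. If the new points were independent draws from $P$, then $(V,Y)$ would have exactly the null law.

Let $U=|S_2\setminus J|$, and let $W$ be a random ordering of $X_{S_2\setminus J}$ and the new points. The pair $(V,Y)$ is a randomized function of $(X_{S_1},X_{S_2\cap J},W)$. Condition on the first two components. For independent uniform $t$-subsets $R,R'$ of the $U+t$ positions, (F1) gives
$$
1+\chi^2(W\|P^{U+t})=\mathbb E\big(1+\chi^2(Q\|P)\big)^{|R\cap R'|}\le\Big(1+\frac{t}{U+t}\chi^2(Q\|P)\Big)^t .
$$
Hence $\mathbb D_{KL}(W\|P^{U+t})\le t^2\chi^2(Q\|P)/(U+t)$.

The hypergeometric variable $U$ is independent of $X$. Vandermonde's identity gives
$$
\mathbb E\frac1{U+1}\le\frac{n+1}{(|S_2|+1)(n-s+1)}\le\frac4{n-s+1}.
$$
Also $U+t\ge m$, so $\mathbb E(U+t)^{-1}\le5/M$. Apply Pinsker's inequality and average over $J$ using Jensen's inequality. ∎

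**Lemma A.3.** *For either class, part (b) of Theorem 5.1 or 6.1 follows from part (a) and the following claims, where $\psi=sN/(n+n^2/D)$.*

- **(R1)** *Some permutation-invariant sufficient statistic satisfies $I(X_{1:j};T)\le2jD/n$ for $j\le n/2$.*
- **(R2)** *If $N\le n$ and $\psi\to\infty$, then $\varepsilon_{\rm rep}\to1$.*
- **(R3)** *If $D/n\to\infty$, then $\varepsilon_{\rm rep}(n,n,1)\to1$.*

*Proof.* Let $N\le n$. Copying $N$ examples has error at most $sN/n$. If $sND/n^2\le1/4$, then $\min(s,N)\le n/2$, so (R1) and Theorem 4.1(b) give $\varepsilon_{\rm rep}^2\le sND/n^2$. The smaller of $sN/n$ and $sND/n^2$ is at most $2\psi$. With (R2), this settles $N\le n$.

Next, $sD/n$ is a threshold for $\varepsilon_{\rm rep}(n,n,s)$. The upper bound was just shown. For the lower bound, use (R2) if $D/n$ is bounded and (R3) if $D/n\to\infty$.

Part (a) at $s=0$ makes $m^2D/(nN)$ a threshold for $\varepsilon_0$. This quantity tends to $0$ or $\infty$ exactly when $m^2D/n^2$ does. Theorem 4.1(a) now settles $N\ge n$. ∎

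## Appendix B. Proofs of the General Results

### B.1 Proofs of Theorems 4.1 and 4.5

The lower bound in Theorem 4.1(a) is monotonicity. For the upper bound, apply an $n\to n$ amplifier with replacement error $\epsilon_1$, followed by an $n\to N$ amplifier $A_0$ with error $\epsilon_0$ at $s=0$. By data processing, $(V,Y)$ is within $\epsilon_1$ of $P^s\otimes A_0P^n$, which is within $\epsilon_0$ of the null.

For (b), draw $X'$ from the conditional law of $X$ given $T$, and output $X'_{1:N}$. Then $X'\sim P^n$, and $(V,Y)$ has the law of $(X_{1:s},X'_{1:N})$. Since $X$ and $X'$ play symmetric roles, assume $s\le N$. Lemma A.1 gives
$$
I(V;Y)\le\tfrac Nn I(X_{1:s};X')\le\tfrac Nn I(X_{1:s};T),
$$
and Pinsker's inequality gives the first claim. A second use of the lemma gives $I(X_{1:s};T)\le\frac snH(T)$.

Theorem 4.5 is Lemma A.2 with $r=0$ and $Q=\hat P(X_{S_1})$. ∎

### B.2 Proof of Theorem 4.2

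Constants $c,C>0$ depend only on $B$. Let $\Gamma=\mathrm{Cov}(\Lambda)=n\,\mathbb E\,\ell\ell^\top$. The hypotheses and AM–GM give $D/B\le\operatorname{tr}\Gamma\le\sqrt B D$. Since $(\operatorname{tr}\Gamma/n)^2\le\mathbb E\|\ell\|^4$, we get $D\le B^3n$.

By monotonicity, take $N=n$ and $s=\lceil n/(BD)\rceil$, so that $c\le sD/n\le C$. Suppose an amplifier has error at most $\epsilon$. Below, $X\sim P^n$.

**Step 1: likelihood ratios are preserved.** Fix $j$ and let $\phi_u=\mathbf 1\{\Lambda_j>u\}$. Accuracy at $Q_j$ and at $P$ gives
$$
\mathbb E\big[(e^{\Lambda_j(X)}-e^u)(\phi_u(X)-\phi_u(Y))\big]\le(1+e^u)\epsilon .
$$
The integrand is nonnegative. If $u$ lies strictly between $[\Lambda_j(X)]_\alpha$ and $[\Lambda_j(Y)]_\alpha$, it is at least $e^{-\alpha}|u-[\Lambda_j(X)]_\alpha|$. Integrating over $u\in[-\alpha,\alpha]$ gives
$$
\mathbb E\big([\Lambda_j(X)]_\alpha-[\Lambda_j(Y)]_\alpha\big)^2\le6e^{2\alpha}\epsilon .
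$$
Let $S(\cdot)$ denote the sum of $\ell$ over a sample. Put $F_j(Y)=[\Lambda_j(Y)]_\alpha-\mathbb E\Lambda_j(X)$ and $\Delta=F(Y)-S(X)$. Clipping changes $\Lambda_j(X)$ by at most $B/\alpha^2$ in mean square, so
$$
\mathbb E\|\Delta\|^2\le\eta D,\qquad \eta=12e^{2\alpha}\epsilon+2B/\alpha^2 .
$$

**Step 2: the statistic.** Let $\Omega=(\mathbf I+\Gamma)^{-1}$. Each of $\Omega$, $\Omega\Gamma$ and $\Omega\Gamma\Omega$ is at most $\mathbf I$. Using AM–GM twice,
$$
\operatorname{tr}(\Omega\Gamma)\ge\frac{D(\det\Gamma)^{1/D}}{1+\operatorname{tr}\Gamma/D}\ge cD .
$$
The verifier computes $Z=\langle\Omega S(V),F(Y)\rangle$. Under the null, $\mathbb EZ=0$ and $\mathbb EZ^2\le\frac sn\mathbb E\|F\|^2\le C$.

Let $Z_0=\langle\Omega S(V),S(X)\rangle$. Then $\mathbb EZ_0=\frac sn\operatorname{tr}(\Omega\Gamma)\in[c,C]$. Its diagonal part $\sum_{i\in J}\ell(X_i)^\top\Omega\ell(X_i)$ has variance at most $s\,\mathbb E\|\ell\|^4\le C$. In the remainder, terms from distinct unordered pairs are orthogonal, so its second moment is at most $\frac{2s}n\operatorname{tr}((\Omega\Gamma)^2)\le C$. Thus $\mathbb EZ_0^2\le C$.

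**Step 3: $Z$ is close to $Z_0$.** Draw $L=\lfloor n/s\rfloor$ disjoint random $s$-tuples $J_1,\dots,J_L$, independently of $(X,Y)$. The vectors $W_l=\Omega S(X_{J_l})$ are i.i.d. and centered, with covariance at most $\frac sn\mathbf I$. Put
$$
\Xi=\sup_{\|v\|\le1}\frac1L\sum_l|\langle W_l,v\rangle| .
$$
Symmetrization and contraction give
$$
\mathbb E\,\Xi\le\sqrt{s/n}+2\sqrt{sD/(nL)}\le C\sqrt{s/n}.
$$
Each $J_l$ has the law of $J$. By Jensen's inequality and Cauchy–Schwarz,
$$
\mathbb E|Z-Z_0|^{1/2}=\mathbb E\frac1L\sum_l|\langle W_l,\Delta\rangle|^{1/2}\le\big(\mathbb E\,\Xi\cdot\mathbb E\|\Delta\|\big)^{1/2}\le C\eta^{1/4}.
$$

**Step 4: conclusion.** We have $|[Z]_\beta-[Z_0]_\beta|\le\sqrt{2\beta|Z-Z_0|}$. For the amplifier, therefore,
$$\mathbb E[Z]_\beta\ge c-C/\beta-C\sqrt\beta\,\eta^{1/4}.$$
Under the null, $\mathbb E[Z]_\beta\le C/\beta$. These two expectations differ by at most $2\beta\epsilon$. Choosing $\beta$ large, then $\alpha$ large, then $\epsilon$ small gives a contradiction. ∎

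### B.3 Proofs of Corollaries 4.3 and 4.4

Let $D=\lceil\delta n/s\rceil$ and $\kappa=1/(12B)$. Fix $P\in\mathcal P$ and $\rho\ge\sqrt{D/n}$. Write $g_Q=dQ/dP-1$, and let $\mathcal B=\{Q\in\mathcal P:\|g_Q\|_2\le\rho\}$, with norms taken in $L^2(P)$.

Put $t=\kappa/(B\rho\sqrt n)\le1$. For $Q\in\mathcal B$, the mixture $(1-t)P+tQ$ lies in $\mathcal P$, and
$$
\|tg_Q\|_\infty\le\kappa/\sqrt D,\qquad\|tg_Q\|_2\le t\rho\le\kappa/\sqrt n .
$$
Let $\ell_Q$ be $\log(1+tg_Q)$ centered under $P$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, we have $\|\ell_Q-tg_Q\|_2\le\kappa t\rho$.

Suppose no subspace of dimension below $D$ is within $\kappa t\rho$ of every $\ell_Q$. We can then choose $D$ of them, each farther than $\kappa t\rho$ from the span of its predecessors. The corresponding mixtures satisfy
$$
\det\mathrm{Cov}(\Lambda)\ge(n\kappa^2t^2\rho^2)^D=(\kappa^4/B^2)^D .
$$
They also satisfy $|\ell_j|\le D^{-1/2}$, $\mathbb E\ell_j^2\le1/n$ and $|\mathbb E\Lambda_j|\le1$. Hence $\mathbb E\|\ell\|^4\le D/n$ and $\mathbb E\Lambda_j^4\le40$. As $sD\ge\delta n$, this contradicts Theorem 4.2 for a suitable $\epsilon_{B,\delta}$.

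So all $g_Q$ with $Q\in\mathcal B$ lie within $2\kappa\rho$ of a subspace of dimension below $D$. Cover its radius-$\rho$ ball by balls of radius $\kappa\rho$. This splits $\mathcal B$ into at most $(3/\kappa)^D$ sets of $L^2$ diameter at most $6\kappa\rho$. The ratio bound gives
$$
\frac{\|g_Q-g_{Q'}\|_2}{2\sqrt B}\le\mathbb D_H(Q,Q')\le\frac{\sqrt B}2\|g_Q-g_{Q'}\|_2 .
$$
Taking $\rho=2\sqrt B\,r$ verifies (F4) with $D'=D\log(3/\kappa)$. This proves Corollary 4.3.

For Corollary 4.4, take $P=\mathcal N(0,\mathbf I_d)$ and $D=\min(d,n)$. Let $Q_j$ shift coordinate $j$ by $n^{-1/2}$. The $\Lambda_j$ are independent $\mathcal N(-\frac12,1)$ variables, $\mathbb E\|\ell\|^4=D(D+2)/n^2\le3D/n$, and $sD\ge n$. Theorem 4.2 applies. ∎

### B.4 An Unlearnable Class That Admits Replacement

Let $s+m=o(n)$ with $m\ge1$. Choose $\eta$ such that $n\eta\to\infty$ and $(s+m)\eta\to0$. Consider the laws $(1-\eta)P'+\eta(P')^N$ on $[0,1]\sqcup[0,1]^N$, where $P'$ is arbitrary. This class is not learnable in total variation.

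The amplifier keeps all but one of the tuple-valued examples. It fills the other output positions by unpacking the remaining tuple, and then shuffles. Conditioning on $V$ containing no tuple bounds its error by
$$
s\eta+\mathbb D_{TV}\big(\mathrm{Bin}(n-s,\eta)-1,\ \mathrm{Bin}(N,\eta)\big)\to0 .
$$

## Appendix C. Proof of Theorem 5.1

### C.1 Upper Bounds

The empirical law $\hat P_h$ of $h$ examples has $\mathbb E\chi^2(\hat P_h\|P)\le k/h$. Theorem 4.5 therefore gives $\varepsilon_{\rm aug}^2\le6m^2k/(nM)$.

For (R1), let $T$ be the histogram. Given $T$ and $X_{1:i-1}$, the example $X_i$ follows the empirical law of the remaining points. For $j\le n/2$, the chain rule gives
$$
I(X_{1:j};T)=\sum_{i\le j}\mathbb E\,\mathbb D_{KL}(\hat P_{n-i+1}\|P)\le2jk/n .
$$

### C.2 Lower Bounds

**The case $N/n\to\infty$.** Take a Bernoulli parameter $p$ uniform on $[0,1]$. Accept if the frequency of ones in $Y$ is within $(nN)^{-1/4}$ of $p$. The null passes with high probability by Chebyshev's inequality. By Stirling's formula, any amplifier passes with probability at most
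$$
2(nN)^{-1/4}\sum_{c=0}^n\max_p\binom ncp^c(1-p)^{n-c}=O\big((n/N)^{1/4}\big).
$$
Thus $\varepsilon_0\to1$, and we may assume $N=O(n)$.

**The hard family.** In each remaining case, the diverging quantity is $O(k)$. Choose an integer $q\to\infty$ so slowly that this quantity divided by $q$ still diverges. Put
$$K=\lfloor(k-1)/q\rfloor\asymp k/q,\qquad p=\min\{1/K,1/(4n)\}.$$
Use a symbol $\perp$ and symbols $(j,a)$, with *cell* $j\le K$ and *label* $a\le q$. Draw $\theta_1,\dots,\theta_K$ independently and uniformly from the labels. Let $P_\theta$ give mass $p$ to each $(j,\theta_j)$ and the remaining mass to $\perp$.

Every verifier below rejects outputs outside the support. The label of a cell missed by $X$ is uniform given $(X,Y)$. So, except with probability $1/q$, an accepted output visits only cells visited by $X$. We assume this from now on.

**Augmentation.** Let $Z$ count the cells visited by $Y$ but not by $V$. Let $Z_j$ count the cells visited by $j$ independent draws and missed by $s$ further draws. Under the null, $Z$ has the law of $Z_M$. For the amplifier, $Z$ is at most a variable with the law of $Z_{n-s}$. Since $pn\le1/4$ and $pm=O(1)$,
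$$
\mathbb EZ_M-\mathbb EZ_{n-s}=K(1-p)^n\big(1-(1-p)^m\big)\gtrsim Kpm .
$$

We bound $\mathrm{Var}\,Z_j$ for $j\le M$ by Efron–Stein.

- Each of the $j$ draws contributes the indicator of landing in an otherwise empty cell. Its conditional variance is at most $Np$ if $p=1/K$, and at most $Kp$ otherwise. In each case this is at most $4Kp^2N$.
- Each of the other $s$ draws matters only if it lands in a cell visited by the $j$ draws. This has probability at most $Kp^2j$.

Hence $\mathrm{Var}\,Z_j\le5Kp^2NM$. The squared gap divided by this bound is $\gtrsim m^2K/(nM)\to\infty$. Thresholding $Z$ midway between the two means proves (a).

**Claim (R2).** Let $L=\lceil KpN/2\rceil$. Then $Ls/n\gtrsim\psi/q\to\infty$. Under the null, the number of cells visited by $Y$ has mean at least $\frac78KpN$ and, by Efron–Stein, variance at most $KpN$.

The verifier requires at least $L$ visited cells, selects the first $L$, and counts the points of $V$ in them. Under the null, this count is binomial with mean at most $Ls/(4n)$. For the amplifier, those cells contain at least $L$ training examples, so the count dominates a hypergeometric variable with mean $Ls/n$. By Chebyshev's inequality, the threshold $Ls/(2n)$ separates the two.

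**Claim (R3).** Here $K/n\to\infty$ and $p=1/K$. The verifier requires that $Y$ visit at least $(1-\sqrt{n/K})n$ cells, none of which contains $V$. The null passes with high probability, since its expected number of repeats is at most $n^2/K$. If the amplifier's output visits that many cells, they contain a $1-o(1)$ fraction of the training set. They then contain $V$ with high probability.

Lemma A.3 completes the proof. ∎

## Appendix D. Proof of Theorem 6.1

### D.1 Upper Bounds

Claim (R1) holds because $I(X_{1:j};\bar X)=\frac d2\log\frac n{n-j}$.

For augmentation, fix $\eta\in(0,1/4]$ and use Lemma A.2 with $r=\lfloor\eta n/(s+1)\rfloor$. Since $m\ge1$, we have $\eta\tau/2\le t\le\tau$. The new points are
$$
\frac mt\bar X_{S_1}+\frac1t\sum_{i\in S_3}X_i+\zeta_j,\qquad j=1,\dots,t .
$$
Here $\zeta$ is independent centered Gaussian noise with covariance $(\mathbf I_t-\frac r{t^2}\mathbf 1\mathbf 1^\top)\otimes\mathbf I_d$, which is positive semidefinite because $r\le t$. Given $X_{S_1\cup S_2}$, the new points are i.i.d. from
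$$
Q=\mathcal N\big(\mu+\tfrac mt(\bar X_{S_1}-\mu),\ \mathbf I_d\big).
$$
By Markov's inequality, with probability at least $1-\eta$,
$$
\log\big(1+\chi^2(Q\|P)\big)=\frac{m^2}{t^2}\|\bar X_{S_1}-\mu\|^2\le\frac{2m^2d}{\eta t^2n}\le\frac{8\Psi}{\eta^3}\log\Big(1+\frac M{\tau^2}\Big).
$$
If $8\Psi\le\eta^3$, concavity then gives $\chi^2(Q\|P)\le8\Psi M/(\eta^3\tau^2)$. The error is therefore at most $2\eta+\sqrt{24\Psi/\eta^3}$. Let $\Psi\to0$ and then $\eta\to0$.

### D.2 A Flat Prior

Draw $\mu\sim\mathcal N(0,\omega\mathbf I_d)$. As $\omega\to\infty$, the posterior approaches $\mathcal N(\bar X,\mathbf I_d/n)$ in expected total variation. At an arbitrarily small cost in probability, we may therefore analyze any amplifier assuming that
$$
G:=\bar X-\mu\sim\mathcal N(0,\mathbf I_d/n)\quad\text{is independent of }(X,Y,J).
$$
The vectors $X_i-\mu$ remain i.i.d. standard Gaussian. Put $b=\bar Y-\bar X$, so that $\bar Y-\mu=b+G$.

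### D.3 Augmentation: The Dense Case

Suppose $m^2d/(nM)\to\infty$. Define
$$
Z=N\|\bar Y-\mu\|^2-s\|\bar V-\mu\|^2,\qquad Z'=n\|G\|^2-s\|\bar V-\mu\|^2,
$$
with the subtracted term replaced by $d$ when $s=0$. Under the null, $Z$ is centered with variance at most $4d(1-s/N)=4dM/N$. For the amplifier, $Z'$ is centered with variance at most $4d(1-s/n)\le4dM/N$.

Given $(X,Y)$, the ratio of the densities of $\mathcal N(\bar Y,\mathbf I_d/N)$ and $\mathcal N(\bar X,\mathbf I_d/n)$ at $\mu$ has mean one. Markov's inequality gives
$$
Z\ge Z'+d\log(N/n)-O_P(1).
$$
It remains to check that $d\log(N/n)\gg1+\sqrt{dM/N}$. This is immediate if $N/n\to\infty$. If $N/n$ is bounded, it follows from $\log(N/n)\asymp m/n$, the hypothesis, and $m\le M$. Thresholding $Z$ gives $\varepsilon_{\rm aug}\to1$.

### D.4 Augmentation: The Sparse Case

Now suppose $\Psi\to\infty$ while $m^2d/(nM)$ is bounded. Then $M/\tau^2\to\infty$, so $s\ge1$, $\tau=o(\sqrt n)$ and $N\sim n\to\infty$. Put $\lambda^2=2\log(1+M/\tau^2)$, so that $\lambda\to\infty$. The definition of $\Psi$ reads
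$$
m\sqrt{d/n}=\sqrt{\Psi/2}\;\lambda\tau. \tag{1}
$$
Since $m\le\tau$, we also have $d/n\to\infty$.

**Step 1: preliminary checks.** Write $x_i=X_i-\bar X$ and $y_j=Y_j-\bar Y$. Call $Y$ *regular* if every vector $v$ with $\sum_jv_j=0$ satisfies
$$
\Big|\,\big\|\textstyle\sum_jv_jy_j\big\|^2-d\|v\|^2\Big|\le5\sqrt{nd}\,\|v\|^2 .
$$
Define regularity of $X$ in the same way. By (F2), both $X$ and the null sample are regular with high probability.

The verifier requires that $Y$ be regular, have distinct points, and contain every point of $V$. Let $U$ be the set of the other $M$ positions. Regularity gives $\|y_j\|^2\le2d$. It also implies that the matrix with rows $e_j=y_j/\|y_j\|$ has squared operator norm at most $2$.

**Step 2: few examples are discarded.** Fix a constant $a>1$. Let $E$ index the training examples absent from $Y$, and put $r=|E|$. Given $(X,Y)$, the tuple $J$ avoids $E$ with probability at most $e^{-sr/n}$. So, except with probability $e^{-(a-1)/2}$, passing the checks implies $r\le(a-1)n/(s+1)$.

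In that case the output has exactly $t=r+m\le a\tau$ new points. They occupy a set of positions $R\subseteq U$.

**Step 3: the new points carry a signal.** Write $x_E=\sum_{i\in E}x_i$ and $y_R=\sum_{j\in R}y_j$. Summing over the $n-r$ common points gives $x_E=y_R-(n-r)b$. Apply regularity to the centered indicator vectors of $R$ and $E$:
$$
\begin{aligned}
2(n-r)\langle y_R,b\rangle&\ge\|y_R\|^2-\|x_E\|^2\\
&\ge d\big[t(1-t/N)-r(1-r/n)\big]-10a\tau\sqrt{nd}\\
&\ge(1-o(1))\,md .
\end{aligned}
$$
The last line uses (1) and the fact that the bracket is at least $m(1-(t+r)/n)$. Thus $\langle y_R,b\rangle\ge md/(3n)$. With $\theta_j=\sqrt n\langle e_j,b\rangle$, equation (1) gives
$$
\sum_{j\in R}|\theta_j|\ge\sqrt{\frac n{2d}}\,\langle y_R,b\rangle\ge\frac{\sqrt\Psi}6\lambda\tau. \tag{2}
$$

**Step 4: detecting the signal.** The verifier computes
$$
z_j=\sqrt n\,\langle e_j,\bar Y-\mu\rangle,\qquad F=\sum_{j\in U}(|z_j|-\lambda)_+ .
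$$
Let $\nu(\theta)=\mathbb E(|\theta+\xi|-\lambda)_+$ for $\xi\sim\mathcal N(0,1)$. This function is even and convex, $\nu(\theta)\ge|\theta|-\lambda$, and $\nu(0)\le e^{-\lambda^2/2}\le\tau^2/M$. Put $\Delta_0=\sqrt\Psi\lambda\tau/7$. The verifier rejects if $F>M\nu(0)+\Delta_0/2$.

Under the null, $\bar Y-\mu$ is independent of $(y,U)$, and each $z_j$ is conditionally $\mathcal N(0,n/N)$. So $\mathbb EF\le M\nu(0)$, and the Poincaré inequality gives
$$\mathrm{Var}\,F\le2M\Pr(|\xi|>\lambda)\le2\tau^2 .$$
The null passes with high probability.

For the amplifier, condition on $(X,Y,J)$. Then $z_j=\theta_j+\sqrt n\langle e_j,G\rangle$ and $\mathbb EF=M\nu(0)+\Delta$. Every position contributes at least $\nu(0)$, so (2) eventually gives
$$
\Delta\ge\sum_{j\in R}(|\theta_j|-\lambda-1)\ge\Delta_0 .
$$
By (F3), $\Pr(|z_j|>\lambda)\le2\Pr(\xi>\lambda-|\theta_j|)\le6\lambda\nu(\theta_j)$. The Poincaré inequality then gives
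$$\mathrm{Var}\,F\le12\lambda(\tau^2+\Delta)=o(\Delta^2).$$
So the amplifier passes with probability at most $e^{-(a-1)/2}+o(1)$. Since $a$ is arbitrary, this proves (a).

### D.5 Replacement

In the settings of both (R2) and (R3), each of $d$, $dN/n$ and $sNd/n^2$ tends to infinity. Let $w=\bar Y-\mu$ and $Z=\sum_{i\in J}\langle X_i-\mu,w\rangle$. The verifier accepts if
$$
N\|w\|^2\le d+d^{3/4}\qquad\text{and}\qquad Z\le\frac{sd}{4n}.
$$
Under the null, $N\|w\|^2\sim\chi^2_d$ and $Z=O_P(\sqrt{sd/N})$, so both conditions hold with high probability.

For the amplifier, work on the event that the first condition holds. With high probability, $n\|G\|^2=(1+o(1))d$, and then $\|b\|\le3\sqrt{d/N}$. Independence of $b$ and $G$ gives
$$n\langle G,b\rangle=O_P(\sqrt n\,\|b\|)=o_P(d).$$
By (F2), the matrix with rows $X_i-\mu$ has squared operator norm at most $C(n+d)$ with high probability.

**Claim (R2).** With high probability,
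$$
\sum_{i\le n}\langle X_i-\mu,w\rangle=n\langle G,w\rangle\ge\frac d2,\qquad\sum_{i\le n}\langle X_i-\mu,w\rangle^2\le\frac{2C(n+d)d}N .
$$
By (F1), over the choice of $J$, the statistic $Z$ has mean at least $sd/(2n)$. Its variance divided by its squared mean is $O\big(n(n+d)/(sNd)\big)=O(1/\psi)$. The verifier rejects with high probability.

**Claim (R3).** Here $N=n$ and $s=1$. Expanding $n\|b+G\|^2\le d+d^{3/4}$ gives $n\|b\|^2=o_P(d)$. Write
$$
Z=\|G\|^2+\langle X_J-\bar X,G\rangle+\langle X_J-\mu,b\rangle .
$$
The first term is $(1+o_P(1))d/n$, and the second is $O_P(\sqrt{d/n})$. The third has mean square over $J$ at most $C(n+d)\|b\|^2/n=o_P(d^2/n^2)$. Hence $Z=(1+o_P(1))d/n$, and the verifier rejects with high probability.

Lemma A.3 completes the proof. ∎

## Appendix E. Limitations

Our thresholds are tight up to constants that depend on the target error. In the Gaussian window $d/\log d\lesssim n\lesssim d$, Theorem 6.1(a) determines the largest feasible dimension up to a constant factor, but it need not determine the largest $m$ to that accuracy. Theorem 4.2 gives a constant lower bound on the error, whereas the lower bounds in Theorems 5.1 and 6.1 tend to one. Side information other than a random subsample is not treated.
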